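# Coxeter Diagrams and Depth-Uniform Gradient Bounds for Scalar, Undamped ReLU Graph-Coupled Oscillator Networks at Low Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient bounds proved for Graph-Coupled Oscillator Networks (GraphCON) by Rusch et al. require the product of depth and time step to stay bounded. We ask when this restriction can be removed for the undamped ReLU network with scalar features, unit time step and weight-tied coupling $\Gamma-(2-\gamma)I$. Here $\gamma$ is the frequency parameter, and $\Gamma$ is a symmetric matrix of positive edge weights and arbitrary self-weights on a connected graph. If $\Gamma$ is of finite Coxeter type and $\gamma$ is sufficiently small, all singular values of the input-output Jacobian lie in $[\gamma/C,C/\gamma]$, at every depth and on every linear piece, and no non-constant input oversmooths. For every other $\Gamma$, there are arbitrarily small $\gamma$ at which the worst-case gradient grows at least linearly with depth. The network turns out to be a reduction of a tropical $T$-system in which the level need not be an integer. We prove that, for this reduction, Zamolodchikov periodicity persists with a real period at all sufficiently large real levels.

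## 1 Introduction

Deep graph neural networks face two well-known obstacles. Node features tend to become constant across the graph, which is called oversmoothing, and gradients tend to explode or vanish. Rusch et al. (2022) address both with GraphCON, whose layers are time steps of a system of oscillators coupled along the edges of a graph.

Their gradient estimates (Propositions 3.5 and 3.6 there) concern scalar features and a small time step $\Delta t$. The upper bound uses an inequality of the form $(1+c\Delta t)^N\le 1+2cN\Delta t$, where $N$ is the depth. This holds only while $N\Delta t$ stays bounded, whereas their experiments use $\Delta t=1$.

The strongest improvement one could ask for is a two-sided bound on all singular values of the Jacobian, for all inputs and all depths, at a fixed time step. For ReLU it is not obvious that a nonlinear example exists on a large graph, since the Jacobian is a long product of non-commuting matrices selected by the input. We construct such examples and show that, in a precise sense, they are the only ones in their class.

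**Main Contributions.** We consider undamped ReLU GraphCON with scalar features and a weight-tied symmetric coupling with positive edge weights.

- When the weights form a finite Coxeter diagram and the frequency is small, we prove two-sided gradient bounds that are independent of depth and input. Paths of every length are examples.
- Under the same assumptions, every trajectory samples a periodic curve whose period does not depend on the input. This rules out oversmoothing.
- These networks are far from linear. On a path with $v$ nodes, at a suitable depth and small frequency, they have at least $(v+1)!$ linear pieces.
- For every other choice of edge weights and self-weights, we prove that the worst-case gradient grows at least linearly with depth, along a sequence of frequencies tending to zero.

## 2 Undamped ReLU GraphCON

Let $\mathcal G$ be a connected undirected graph with $v$ nodes, and let $X^n,Y^n\in\mathbb R^v$. GraphCON with activation $\sigma$, coupling $F$, damping $\alpha$ and frequency parameter $\gamma$ is

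$$Y^n=Y^{n-1}+\Delta t\,[\sigma(F(X^{n-1}))-\gamma X^{n-1}-\alpha Y^{n-1}],\qquad X^n=X^{n-1}+\Delta t\,Y^n. \tag{1}$$

The Jacobian of one layer has determinant $(1-\alpha\Delta t)^v$. For $0<\alpha\Delta t<2$, some singular value therefore decays exponentially with depth. For this reason we take $\alpha=0$. We also take $\sigma(u)=u_+=\max(u,0)$ and $\Delta t=1$. Another time step only replaces $\gamma$ and $F$ by $\Delta t^2\gamma$ and $\Delta t^2F$, and rescales $Y$.

**Choice of the coupling.** Let $\Gamma$ be a real symmetric matrix with arbitrary diagonal. For $i\ne j$, we require $\Gamma_{ij}>0$ on edges and $\Gamma_{ij}=0$ otherwise. We set

$$F(X)=(\Gamma-aI)X,\qquad a=2-\gamma .$$

For a given $\gamma$, every symmetric linear coupling with positive edge weights has this form. We keep $\Gamma$ fixed and let $\gamma$ vary. The largest eigenvalue of $\Gamma$ is denoted by $\rho$. It has a positive eigenvector $\phi$.

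Put $x^n=X^n$ and $x^{-1}=X^0-Y^0$. Then (1) becomes

$$x^{n+1}+x^{n-1}=\max(a\,x^n,\ \Gamma x^n), \tag{2}$$

where maxima and inequalities between vectors are entrywise. For $0<\gamma<4$ we write

$$a=2\cos\theta,\qquad 0<\theta<\pi,\qquad \ell=\pi/\theta,$$

and call $\ell$ the *level*. Small $\gamma$ means large $\ell$, and $\ell^2\le\pi^2/\gamma$.

**Gradients.** Let $Z^n=(x^n,x^{n-1})$, and let $\Phi:Z^n\mapsto Z^{n+1}$ be the layer map. It is a positively homogeneous, piecewise linear homeomorphism with determinant 1 on each piece.

Let $\Lambda_N$ be the Lipschitz constant of $\Phi^N$, which is the largest norm of its Jacobian over all linear pieces. Since (2) is symmetric under time reversal, $\Phi^{-N}$ has the same Lipschitz constant. Hence all singular values of $\partial Z^N/\partial Z^0$ lie in $[\Lambda_N^{-1},\Lambda_N]$. Passing to the coordinates $(X,Y)$ changes these bounds by an absolute factor.

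## 3 Properties of undamped ReLU GraphCON

**Uncoupled case.** Take one node, with $\Gamma=2\cos(\pi/h)$ for an integer $h\ge2$, and let $\ell>h$. While the ReLU is off, the node follows a sinusoid with half-period $\ell$. Once it switches on, it generically stays on for exactly $h$ layers, and these layers multiply the state by $-1$. Each switch therefore shifts the phase by a fixed amount and preserves the amplitude. This example is due to Beardon et al. (1995); see Lagarias and Rains (2005, Example 3.2).

**Coupled case.** On a graph, neighbouring nodes can be active during overlapping stretches of layers, and their switches interact. The following condition determines whether the cancellation survives.

**Definition 3.1.** The matrix $\Gamma$ is of *finite Coxeter type* if $\rho<2$ and every entry of $\Gamma$, including the diagonal ones, equals $2\cos(\pi/m)$ for some integer $m\ge2$.

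For such a matrix, $\rho=2\cos(\pi/h)$ for an integer $h\ge2$, the Coxeter number. Our construction is the following proposition, proved in **SM** A.

**Proposition 3.2.** *Let $\Gamma$ be of finite Coxeter type. There are $\gamma_0,C>0$, depending only on $\Gamma$, such that the following hold for all $0<\gamma\le\gamma_0$.*

*(a) $\Lambda_N\le C/\gamma$ for all $N$.*

*(b) Every solution of (2) has the form $x^n=\xi(n)$, where $\xi:\mathbb R\to\mathbb R^v$ is continuous and has period $2(\ell+h)$. In particular, if $\ell=r/p$ is rational, then $\Phi^{2(r+ph)}$ is the identity.*

The starting point is that the array $\sin(k\theta)\,x^n$ solves a tropical $T$-system. When $\ell$ is an integer, this array vanishes at $k=0$ and $k=\ell$, and (b) follows from the known periodicity of $T$-systems. The new content is the case of non-integer $\ell$, where the second boundary falls between lattice points.

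**Oversmoothing.** Rusch et al. define oversmoothing as exponential decay of the Dirichlet energy $\mathcal E(x)=v^{-1}\sum_i\sum_{j\sim i}(x_i-x_j)^2$. Here the energy does not even tend to zero.

**Proposition 3.3.** *Under the assumptions of Proposition 3.2, if $x^0$ is not constant, then $N^{-1}\sum_{n<N}\mathcal E(x^n)$ converges to a positive limit.*

*Proof.* The function $\mathcal E\circ\xi$ is continuous, periodic, nonnegative, and positive at 0. If the period is rational, the limit is a finite average that includes the value at 0. Otherwise, by equidistribution, it is the mean over one period. ∎

**Nonlinearity.** The bounds do not come from a linear network in disguise. The next statement is proved in **SM** B.

**Proposition 3.4.** *Let $\Gamma$ be of finite Coxeter type with zero diagonal, and let $\mathcal W$ be its reflection group. There is a depth $N$ such that, for all sufficiently small $\gamma$, the Jacobian of $\Phi^N$ takes at least $|\mathcal W|$ distinct values.*

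**On exploding gradients for all other weights.** Our lower bound is proved in **SM** C.

**Proposition 3.5.** *Suppose that $\Gamma$ is not of finite Coxeter type. Then there are arbitrarily small $\gamma>0$ for which $\Lambda_N\ge cN$ for all $N$, with some $c=c(\Gamma,\gamma)>0$. If $\rho\ge2$, this holds for every $\gamma>0$.*

The proof first shows that sublinear gradient growth forces exact periodicity at large integer levels. It follows that a burst of ReLU activity transmits a wave without reflecting any of it. An early reflection cannot be cancelled by much later activity, so every induced subgraph is also reflectionless. Subgraphs with one or two nodes then determine the entries of $\Gamma$.

Combining Propositions 3.2 and 3.5 gives a classification.

**Corollary 3.6.** *For $\Gamma$ as in Section 2, the following are equivalent:*

1. *$\sup_N\Lambda_N<\infty$ for every sufficiently small $\gamma>0$.*
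2. *$\Lambda_N=o(N)$ for every sufficiently small $\gamma>0$.*
3. *$\Gamma$ is of finite Coxeter type.*

## 4 Related Work

Hamiltonian architectures (Galimberti et al., 2023; Heilig et al., 2025) use symplecticity to bound the largest singular value of the Jacobian from below. Their upper bounds grow exponentially with depth. Unitary graph convolutions (Kiani et al., 2024) give exact isometries on arbitrary graphs, using matrix exponentials and norm-preserving activations such as GroupSort (Anil et al., 2019). The initialization of Balduzzi et al. (2017) keeps ReLU but makes the network linear. Our examples keep the ReLU and the one-hop layer of (1), and they are nonlinear. On the negative side, Wang et al. (2025) study oversmoothing for linear Laplacian dynamics, among which they count a variant of GraphCON.

Zamolodchikov periodicity was proved for Dynkin diagrams by Fomin and Zelevinsky (2003) and for pairs of diagrams by Keller (2013). We use the version for $T$-systems due to Inoue et al. (2010; see also 2013). Galashin and Pylyavskyy (2019) classified the Zamolodchikov periodic quivers, and Chin (2025, 2026) extended the classification and proved half-periodicity in general. These results concern integer exchange matrices and integer periods.

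For real parameters, the closest works we know are the planar studies of Beardon et al. (1995), Lagarias and Rains (2005), and Machacek and Ovenhouse (2021). Proposition 3.2 extends the one-node example above to every finite Coxeter diagram at large real level, and Proposition 3.5 gives a converse among real weights. The unfolding in **SM** A.1 is a standard device; see Lusztig (1983).

## 5 Examples

Coxeter's classification (Humphreys, 1990), applied to the double cover of **SM** A.1 when there are self-weights, gives the complete list.

| $\Gamma$ | $h$ |
|---|---|
| path $A_v$ with unit weights | $v+1$ |
| $B_v$, $D_v$ | $2v$, $2v-2$ |
| $E_6,E_7,E_8$ | $12,18,30$ |
| $F_4,H_3,H_4$ | $12,10,30$ |
| one edge, or one loop, of weight $2\cos(\pi/m)$ | $m$ |
| unit path with a unit loop at one end | $2v+1$ |
| unit edge with a loop of weight $\sqrt2$ at one end | $12$ |

If $\Gamma$ is the adjacency matrix of a simple graph, the conditions of Corollary 3.6 hold exactly for the $ADE$ diagrams. For the path, $|\mathcal W|=(v+1)!$.

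The condition is not spectral. A path on three nodes with both weights equal to $\sqrt{3/2}$ has eigenvalues $0,\pm\sqrt3$. So does $B_3$, whose weights are $1$ and $\sqrt2$. The first falls under Proposition 3.5 and the second under Proposition 3.2.

## 6 Conclusions

For scalar, undamped, weight-tied ReLU GraphCON with symmetric positive edge weights, gradient bounds can be made two-sided and independent of depth. They hold at all small frequencies exactly when the weights form a finite Coxeter diagram, possibly with a loop. The examples are rigid and mark a theoretical limit; they are not a training recipe.

Two questions remain open. We do not know whether Proposition 3.2 holds for all $0<\gamma\le2$. Also, when $\rho<2$, Proposition 3.5 gives a sequence of bad frequencies and does not decide each individual one.

# Supplementary Material: Mathematical details for Section 3

Solutions of (2) are defined for all $n\in\mathbb Z$. Constants $C$ depend only on $\Gamma$. Define polynomials by $U_{-1}=0$, $U_0=1$ and $U_{k+1}(b)=bU_k(b)-U_{k-1}(b)$, so that $U_{k-1}(2\cos\psi)=\sin k\psi/\sin\psi$. For a scalar or matrix $b$, put

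$$R_b=\begin{pmatrix}b&-1\\1&0\end{pmatrix},\qquad\text{so that}\qquad R_b^k=U_{k-1}(b)R_b-U_{k-2}(b). \tag{3}$$

A $v\times v$ matrix acts on a state by acting on both of its entries.

A *free wave* is a function $f(t)=c\cos\theta t+c'\sin\theta t$ with $c,c'\in\mathbb R^v$. Shifting it by a real time $t$ acts on $(f(0),f(-1))$ by

$$R_a^t=\frac{\sin(t\theta)\,R_a-\sin((t-1)\theta)\,I}{\sin\theta},\qquad R_a^\ell=-I. \tag{4}$$

The pre-activation $u^n=(\Gamma-a)x^n$ satisfies

$$u^{n+1}+u^{n-1}=au^n+(\Gamma-a)u^n_+. \tag{5}$$

Node $i$ is *active* at time $n$ if $u_i^n>0$. A solution is *regular* if no $u_i^n$ vanishes. When $a>\rho$, almost every initial state gives a regular solution, since $\Phi$ preserves volume.

## A Proof of Proposition 3.2

### A.1 Reduction to $ADE$ diagrams

Suppose that $\tilde\Gamma\iota=\iota\Gamma$, where $(\iota x)_j=c_jx_{\eta(j)}$ with all $c_j>0$ and $\eta$ surjective. Then $\iota$ is injective and maps solutions for $\Gamma$ to solutions for $\tilde\Gamma$. Both assertions therefore pass from $\tilde\Gamma$ to $\Gamma$. The largest eigenvalues agree, because $\iota\phi$ is a positive eigenvector.

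If $\Gamma$ has a nonzero diagonal entry, apply this to the double cover $\tilde\Gamma=\begin{pmatrix}0&\Gamma\\ \Gamma&0\end{pmatrix}$, with $\iota x=(x,x)$. The cover is connected and of finite Coxeter type. So we may assume that the diagonal is zero.

Now $2I-\Gamma$ is positive definite. By Coxeter's classification, the graph is a tree, and at most one edge $\{i,j\}$ has weight $2\cos(\pi/m)$ with $m\ge4$. If there is such an edge, deleting it leaves two trees rooted at $i$ and $j$. Take a path with vertices $1,\dots,m-1$. Root a copy of the first tree at each odd vertex and a copy of the second at each even vertex. Give the $k$-th copy the factor $\sin(k\pi/m)$. The adjacency matrix $\tilde\Gamma$ of the resulting tree satisfies $\tilde\Gamma\iota=\iota\Gamma$. Its largest eigenvalue is below 2, so the tree is an $ADE$ diagram.

From now on, $\Gamma$ is the adjacency matrix of an $ADE$ diagram with Coxeter number $h$. Its eigenvalues have the form $2\cos(\pi e/h)$ with integers $0<e<h$. Hence $U_{h-1}(\Gamma)=0$.

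### A.2 The $T$-system

We use the following published result.

**Half-periodicity** (Inoue et al., 2010, Section 4). *There is an automorphism $\omega$ of the diagram, with $\omega^2=\mathrm{id}$, such that the following holds for each integer $M\ge2$. Every positive solution of*

$$T_{i,k}^{n+1}T_{i,k}^{n-1}=T_{i,k-1}^nT_{i,k+1}^n+\prod_{j\sim i}T_{j,k}^n\quad(0<k<M),\qquad T_{i,0}^n=T_{i,M}^n=1,$$

*satisfies $T_{i,k}^{n+M+h}=T_{\omega(i),M-k}^n$.*

Take initial values $T=e^{sW}$ and let $s\to\infty$. We find that every array $W_k^n\in\mathbb R^v$ with $W_0^n=W_M^n=0$ and

$$W_k^{n+1}+W_k^{n-1}=\max(W_{k-1}^n+W_{k+1}^n,\ \Gamma W_k^n)\qquad(0<k<M) \tag{6}$$

satisfies

$$W_k^{n+M+h}=\omega W_{M-k}^n. \tag{7}$$

Write $s_k=\sin k\theta$. If $x$ solves (2), then $s_kx^n$ satisfies (6) wherever $s_k\ge0$, because $s_{k-1}+s_{k+1}=as_k$. Information in (6) moves by one column per step. Consequently, for $k_0\le\min(M-1,\ell)$,

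$$W_k^n=s_kx^n\ \text{ for } n\in\{-1,0\},\ k\le k_0\quad\Longrightarrow\quad W_1^n=s_1x^n\ \text{ for } 0\le n<k_0. \tag{8}$$

**Lemma A.1.** *There is a continuous, positively homogeneous, piecewise linear map $P$, depending only on $\Gamma$, such that every solution of (2) satisfies*

$$s_1x^n=P\big((s_{n+j}x^0,\ s_{n+j}x^{-1})_{-h\le j\le1}\big)\qquad\text{for } h+1\le n\le\ell-1 .$$

*Proof.* Take $M=n+2$, and start (6) from $s_kx^0$ and $s_kx^{-1}$ in all columns $0<k<M$. By (8) and (7), $s_1x^n=W_1^n=\omega W_{M-1}^{-h-2}$. The last vector is computed by $h+1$ backward steps of (6) next to the zero column $M$. This computation uses only the initial data in columns $n-h,\dots,n+1$, and its form does not depend on $n$. ∎

For $\ell\ge2$ we have $s_1\ge2/\ell$, and each layer is $C$-Lipschitz. Lemma A.1 therefore gives

$$\Lambda_n\le C\ell\qquad\text{for }0\le n\le\ell+h+1. \tag{9}$$

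### A.3 Quiet windows

Let $L=3h+3$. We call a solution *quiet at $\tau\in\mathbb R$ with free wave $f$* if

- $x^n=f(n)$ for all integers $n$ with $|n-\tau|\le L$, and
- $\Gamma f(t)\le af(t)$ for all real $t$ with $|t-\tau|\le L$.

**Lemma A.2.** *If $\ell$ is large enough in terms of $\Gamma$, every solution is quiet at some integer $\tau\in[0,\ell]$.*

*Proof.* The map $P$ is linear on each closed cell of an arrangement of $\nu=\nu(\Gamma)$ hyperplanes through the origin. In its argument in Lemma A.1, replace $n$ by a real variable $t\in[h+1,\ell-1]$. Each linear form defining the arrangement becomes a sinusoid of half-period $\ell$. It either vanishes identically or has at most one zero in this interval.

So there is a subinterval of length at least $(\ell-h-2)/(\nu+1)$ on which the argument stays in one closed cell. On this subinterval, $x^n=f(n)$ for a free wave $f$. For large $\ell$ it contains $[\tau-L-1,\tau+L+1]$ for some integer $\tau$.

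Equation (2) now gives $(a-\Gamma)f(n)\ge0$ for $|n-\tau|\le L$. A sinusoid of half-period $\ell>1$ that is nonnegative at two consecutive integers is nonnegative between them. ∎

The next lemma handles the fractional part of the level.

**Lemma A.3.** *Let $\ell\ge2h+5$. If $x$ is quiet at $\tau$ with wave $f$, then it is quiet at $\tau+\ell+h$ with wave $\omega f(\cdot-\ell-h)$.*

*Proof.* Shift time by an integer so that $|\tau|\le\frac12$. Write $\ell=M+\delta$ with $M$ an integer and $0\le\delta<1$. We will modify the array $s_kx^n$ near column $M$ so that it vanishes there, while the first term in the maximum in (6) remains the larger one.

Let $F$ be the free wave with $F'=\theta f/2$. Then

$$F(t+s)-F(t-s)=\sin(\theta s)f(t).$$

For integers $t$, put $G(t)=F(t+\delta)$ if $t\ge0$ and $G(t)=F(t-\delta)$ if $t<0$. By quietness, $(a-\Gamma)G(t)$ is nondecreasing for $|t|\le L-2$.

Since $\ell>h$, we have $a>\rho$ and $U_{h-1}(a)>0$. Since $U_{h-1}(\Gamma)=0$, there is a matrix polynomial $Q$ of degree $h-2$ with

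$$(b-\Gamma)Q(b)=\frac{U_{h-1}(b)}{U_{h-1}(a)}(a-\Gamma),\qquad Q(a)=I.$$

Let $(SG)(t)=G(t+1)+G(t-1)$, and put $H=Q(S)G$. The operator $S$ multiplies free waves by $a$, so $H(t)=G(t)$ for $|t|\ge h-1$. Moreover,

$$(S-\Gamma)H(t)=\frac1{U_{h-1}(a)}\sum_{r=0}^{h-1}(a-\Gamma)G(t+h-1-2r)$$

is nondecreasing for $|t|\le L-h-1=2h+2$.

For $j\ge0$, define $V_j^n=H(n+j)-H(n-j)$. Then $V_0^n=0$, and whenever $j\ge1$ and $|n|+j\le2h+2$,

$$V_j^{n+1}+V_j^{n-1}=V_{j+1}^n+V_{j-1}^n=SH(n+j)-SH(n-j)\ge\Gamma V_j^n. \tag{10}$$

Let $W$ solve (6) with initial data $W_k^n=V_{M-k}^n$ for $n\in\{-1,0\}$ and $0<k<M$. We evaluate $W$ next to each boundary.

*Left boundary.* For $k\le M-h$, the initial data equal $\sin((M-k+\delta)\theta)f(n)=s_kx^n$. By (8), $W_1^n=s_1x^n$ for $0\le n\le M-h-1$.

*Right boundary.* By (10) and backward induction, $W_{M-j}^n=V_j^n$ for $n\le0$ and $|n|+j\le2h+3$. For $n'\in\{-2h-2,-2h-1\}$, this gives

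$$W_{M-1}^{n'}=H(n'+1)-H(n'-1)=s_1f(n'-\delta).$$

Now apply (7) with $n=n'+M+h$. It gives $x^n=\omega f(n-\ell-h)$ at the two consecutive times $n=M-h-2$ and $n=M-h-1$. Both lie within distance $L$ of $\tau+\ell+h$. Since $\omega$ commutes with $\Gamma$, the wave $g=\omega f(\cdot-\ell-h)$ satisfies $\Gamma g\le ag$ throughout that window. It therefore solves (2) there, and so it coincides with $x$ there. ∎

### A.4 Conclusion of the proof

Let $x$ be quiet at the integer $\tau\in[0,\ell]$ with wave $f$. By Lemma A.3, it is quiet at $\tau_r=\tau+r(\ell+h)$ with wave $\omega^rf(\cdot-r(\ell+h))$ for every $r\ge0$.

(a) By (9), we may assume $N\ge\ell$. Choose the largest $r$ with $n_r=\lfloor\tau_r\rfloor\le N$. Then $N-n_r\le\ell+h+1$ and

$$\Phi^N(Z^0)=\Phi^{N-n_r}\circ\omega^rR_a^{\,n_r-\tau_r}\circ\Phi^\tau(Z^0).$$

The middle factor has bounded norm by (4), because $|n_r-\tau_r|<1$. By (9), the right side is a $C\ell^2$-Lipschitz piecewise linear map. For fixed $N$ there are finitely many such maps, one for each $\tau$. On each of its linear pieces, $\Phi^N$ agrees with one of them on an open set. Hence $\Lambda_N\le C\ell^2\le C'/\gamma$.

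(b) For real $s$, let $x_s$ be the solution that is quiet at $\tau-s$ with wave $f(\cdot+s)$. It depends continuously on $s$, and $x_{s+1}^n=x_s^{n+1}$. Applying Lemma A.3 twice gives $x_s=x_{s-2(\ell+h)}$. Take $\xi(s)=x_s^0$. ∎

## B Isolated collisions and proof of Proposition 3.4

Here we use the limiting case $a=2$, in which free waves are replaced by straight lines. Assume $\rho<2$, and let $K=2I-\Gamma$. Consider the billiard in the cone $\mathcal C=\{x:Kx>0\}$ for the inner product defined by $K$. Reflection in wall $i$ is

$$r_ix=x-\frac{2(Kx)_i}{K_{ii}}e_i.$$

**Lemma B.1.** *Suppose that $\Gamma_{ii}=2\cos(\pi/p_i)$ with integers $p_i\ge2$. Let $c(t)$, $0\le t\le1$, be a billiard path with endpoints in $\mathcal C$ that meets the walls $i_1,\dots,i_s$ one at a time and transversally. For every large integer $D$, there is a regular solution at $a=2$ with $x^n=Dc(n/D)+O(1)$ for $0\le n\le D$. Its initial and final velocities are $c'(0)$ and $c'(1)$, up to $O(1/D)$. Its activity on $[0,D]$ consists of $s$ separated blocks. In block $r$, only node $i_r$ is active, for $p_{i_r}$ steps.*

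*Proof.* Choose a regular solution with $x^0=Dc(0)+O(1)$ and $x^0-x^{-1}=c'(0)+O(1/D)$. It moves along a line until the first wall, say wall $i$. At that time all other pre-activations are negative and of size comparable to $D$.

While only $i$ is active, (5) reads $u_i^{n+1}+u_i^{n-1}=\Gamma_{ii}u_i^n$. Thus $u_i$ stays positive for exactly $p_i$ steps. Since $R_{\Gamma_{ii}}^{p_i}=-I$, its incoming line $u_i(n)$ is then replaced by $-u_i(n-p_i)$. The coordinates $x_j$ with $j\ne i$ are unaffected. So the outgoing line is the image of the incoming line under $r_i$, up to a bounded translation. Repeat this at each wall. ∎

*Proof of Proposition 3.4.* The reflections $r_i$ generate $\mathcal W$, and $\mathcal C$ is a fundamental chamber. For each $w\in\mathcal W$, fold a generic segment from $\mathcal C$ to $w\mathcal C$ into a billiard path. Apply Lemma B.1 with one common value $D=N$.

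A perturbation that is constant in time is multiplied by $r_i$ in a block of node $i$. So, at fixed $Y^0$, we have $\partial X^N/\partial X^0=r_{i_s}\cdots r_{i_1}=w^{-1}$. For small $\gamma>0$, these finitely many activation patterns persist, and their Jacobians remain distinct. ∎

## C Proof of Proposition 3.5

If $\rho\ge2$, then $x^n=U_n(\rho)\phi$ solves (2) for $n\ge0$. Since $\Phi(0)=0$, we get $\Lambda_N\ge N+1$.

Now let $\rho<2$, and assume that

$$\inf_{N\ge1}\Lambda_N/N=0\quad\text{for every sufficiently small }\gamma>0. \tag{H}$$

We must show that every entry of $\Gamma$ has the form $2\cos(\pi/m)$. We always take $\gamma$ small enough that $a>\rho$ and (H) applies. The ratios $\Lambda_{N+1}/\Lambda_N$ are bounded above and below, so (H) also excludes linear growth along the multiples of any fixed integer.

### C.1 Periodicity at integer levels

A *Perron solution* is a solution with $u^n=w^n\phi$ for scalars $w^n$. By (5), $w^{n+1}+w^{n-1}$ equals $\rho w^n$ when $w^n\ge0$ and $aw^n$ when $w^n\le0$.

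**Step 1: $\rho=2\cos(\pi/h)$ for an integer $h\ge2$.**

Define an *arch* $w^0,\dots,w^{k+1}$ as follows.

- If $\rho<0$, take $k=1$ and $w=(\rho/2,1,\rho/2)$.
- If $\rho=2\cos\psi$ with $0<\psi\le\pi/2$, take $k=\lfloor\pi/\psi\rfloor$ and $w^n=\cos((n-\frac{k+1}2)\psi)$.

The arch is symmetric, negative at both ends, and positive in between. Also, $U_{k-1}(\rho)=0$ holds only if $k\ge2$ and $\rho=2\cos(\pi/k)$.

The Perron solution continues as $w^{k+j}=-c\sin((j-t)\theta)$, where $c>0$ and $t\in(0,1)$ depends continuously on $\theta$. There are arbitrarily small $\theta$ for which $2t+\ell$ is an integer, say $l+1$. By symmetry, the solution is then regular and periodic, with $k$ active and $l$ inactive steps per period.

The matrix $R_a^lR_\rho^k$ has determinant 1 and eigenvalue 1. Unless it is the identity, its powers grow linearly, contrary to (H). So $R_\rho^k$ commutes with $R_a$. Since $R_\rho$ does not, (3) gives $U_{k-1}(\rho)=0$. Put $h=k$.

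We now have $R_\rho^h=-I$. Hence, for any real $t_0$, there is a Perron solution with the following description, where $t_r=t_0+r(\ell+h)$:

$$w^n>0\ \text{ for } t_r<n<t_r+h,\qquad w^n=-\sin((n-t_r-h)\theta)\ \text{ for } t_r+h\le n\le t_{r+1}. \tag{11}$$

**Step 2: $U_{h-1}(\Gamma)=0$.**

Take $\ell=M+1/p$ with positive integers $M,p$, and $t_0=1/(2p)$. The solution (11) is regular and periodic. One period contains $p$ active stretches. They are followed by inactive stretches of lengths $M,\dots,M,M+1$.

Let $\lambda$ be an eigenvalue of $\Gamma$, and put $E=R_\lambda^h$. On the corresponding mode, the Jacobian over one period is $R_a(R_a^ME)^p$. For $p=1$ this equals $-E$, so (H) forces $|\lambda|<2$.

For every $p$ and all large $M$, (H) forces the trace to lie in $[-2,2]$. Put $\Omega=R_2-I$, so that $\Omega^2=0$. By (4), $R_a^M=-R_a^{-1/p}\to-(I-\Omega/p)$ as $M\to\infty$. Hence

$$\big|\operatorname{tr}\big((I+\Omega)G_p^p\big)\big|\le2,\qquad G_p=(I-\Omega/p)E. \tag{12}$$

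Suppose that $U_{h-1}(\lambda)\ne0$. Then $\operatorname{tr}E=2\cos\eta$ with $0<\eta<\pi$. By (3),

$$\kappa:=\frac{\operatorname{tr}(\Omega E)}{\sin\eta}=\frac{(\lambda-2)U_{h-1}(\lambda)}{\sin\eta}\ne0 .$$

For large $p$, we have $\operatorname{tr}G_p=2\cos\eta_p$ with $\eta_p=\eta+\kappa/(2p)+O(p^{-2})$. Also $\det G_p=1$ and $\operatorname{tr}(\Omega G_p)=\kappa\sin\eta$. By Cayley–Hamilton, the trace in (12) equals

$$2\cos p\eta_p+\kappa\frac{\sin\eta}{\sin\eta_p}\sin p\eta_p .$$

It follows that

$$|2\cos(\beta+\kappa/2)+\kappa\sin(\beta+\kappa/2)|\le2$$

for every limit point $\beta$ of $p\eta$ modulo $2\pi$. These limit points form a closed subgroup containing $\eta$. There are two cases.

- If $|\kappa|\le2$, take $\beta=0$. The function $2\cos(\kappa/2)+\kappa\sin(\kappa/2)$ is even, equals 2 at 0, and has derivative $(\kappa/2)\cos(\kappa/2)$. So it exceeds 2.
- If $|\kappa|>2$, note that the subgroup is nontrivial modulo $\pi$. It therefore comes within $\pi/4$ of every point modulo $\pi$. Some $\beta$ gives an absolute value of at least $\sqrt{(4+\kappa^2)/2}>2$.

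Both cases are contradictory, so $U_{h-1}(\Gamma)=0$. By (3), $R_\Gamma^h=-\omega$, where now $\omega:=U_{h-2}(\Gamma)$. This matrix is symmetric, and $\omega^2=I$ because each $R_\lambda$ has determinant 1.

**Step 3: $\omega$ is a permutation matrix.**

Take $\ell=M+\frac12$ and $t_0=0$. The solution (11) has period $2M+2h+1$. Within a period, $u^n$ vanishes exactly at $n=0$ and $n=h$. A small perturbation $d^n$ evolves linearly except at these two times. Writing $z=(d^0,d^{-1})$, we obtain

$$(d^{h+1},d^h)=-\omega\Big(R_az+\big(\Delta((\Gamma-a)d^0),\,0\big)\Big),\qquad \Delta(u)=u_+-\omega(\omega u)_+ . \tag{13}$$

The rest of the period contributes $-\omega R_a^{2M}=-\omega R_a^{-1}$. The return map is therefore

$$(d^0,d^{-1})\mapsto\big(d^0,\ d^{-1}-\Delta((\Gamma-a)d^0)\big).$$

This formula is positively homogeneous, and it can be iterated any given number of times if $z$ is small enough. Unless $\Delta\equiv0$, it gives linear growth, contrary to (H). So $\omega u_+=(\omega u)_+$ for all $u$, and $\omega$ has nonnegative entries. A nonnegative orthogonal matrix is a permutation matrix.

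**Step 4: at every large integer level $\ell=M$,**

$$\Phi^{M+h}=\omega. \tag{14}$$

The permutation $\omega$ commutes with $\Phi$. Near a regular Perron solution, $\Psi=\omega\Phi^{M+h}$ is the identity, since $R_a^MR_\Gamma^h=\omega$.

Suppose that $\Psi$ is not the identity everywhere. Then there are two adjacent polyhedral cells such that $\Psi$ is the identity on the first and a different linear map on the second. By continuity, the second map is $z\mapsto z+\mu(z)c$, where $\mu=0$ is the common wall and $c\ne0$. Its determinant is 1, so $\mu(c)=0$.

Take $z_0$ in the relative interior of the common facet, and $e$ pointing into the second cell. For every $r$ and sufficiently small $\varepsilon>0$,

$$\Psi^r(z_0+\varepsilon e)=z_0+\varepsilon e+r\varepsilon\mu(e)c .$$

This contradicts (H), and (14) follows.

### C.2 Subgraphs are reflectionless

A *pattern* is a finite set of pairs $(i,n)$ with $n\ge1$. Its linear recurrence sets $d_i^{n+1}+d_i^{n-1}$ equal to $(\Gamma d^n)_i$ for pairs in the pattern, and to $ad_i^n$ otherwise. The pattern of a solution up to a given time is the set of its active pairs from time 1 to that time.

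Put $a=q+q^{-1}$, with $q$ an indeterminate. Consider the matrix solution with $d^n=q^nI$ for $n\le1$. Its entries are Laurent polynomials in $q$. After the pattern ends,

$$d^n=q^nA(q)+q^{-n}B(q)$$

with rational matrices $A$ and $B$. We call $A$ the *transmission*, and we call the pattern *reflectionless* if $B=0$. We write $\operatorname{ord}$ for the least order at $q=0$ among the entries of a matrix.

Call a state *incoming* if $u^{-1}<u^0<0$ at $a=2$. Incoming states form an open convex cone.

**Lemma C.1.** *Let $\mathcal K$ be a compact set of incoming states, and let $n_1$ be sufficiently large. Suppose that one pattern occurs up to time $n_1$, for infinitely many integer levels $M$, on regular solutions starting in the interior of $\mathcal K$. Then its matrix solution satisfies $\operatorname{ord}d^n\ge n-h$ for all $n$.*

*Proof.* At level $M$, let $f$ be the free wave through the initial state. For large $M$, component $i$ of $(\Gamma-a)f$ is negative on an interval $(t_i-M,t_i)$. Here $0<t_i<t_*$, with $t_*$ depending only on $\Gamma$ and $\mathcal K$. Hence $x^n=f(n)$, with no node active, for $t_*-M\le n\le0$. By (14),

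$$x^n=\omega f(n-M-h)=-\omega f(n-h)$$

for $t_*+h\le n\le M+h$, again with no node active.

Take $n_1\ge t_*+h$. The displayed identity holds on an open set of initial states with the given pattern. By linearity, $d^n=-q^{n-h}\omega$ at $q=e^{i\pi/M}$ for $n=n_1,n_1+1$. This is true for infinitely many $M$, so it holds identically in $q$, and then for all $n\ge n_1$. Each backward step of the recurrence lowers the order by at most one. ∎

Let $J$ be a set of nodes, and consider (2) for the principal submatrix $\Gamma_J$. Its largest eigenvalue is at most $\rho$. An incoming state of this system *escapes* if its solution at $a=2$ satisfies $u^{n+1}<u^n<0$ for some $n\ge1$. From then on, the solution follows an outgoing line with no node active.

**Lemma C.2.** *Near an escaping state of the $J$-system, the patterns of all regular solutions at $a=2$ are reflectionless and have the same transmission $A$. The map from incoming to outgoing lines is linear there. If $A=-q^{-k}\Sigma$ with $\Sigma$ constant, this map is $f\mapsto-\Sigma f(\cdot-k)$.*

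*Proof.* Choose a closed ball $\mathcal B$ around the state in which all states are incoming and escape by a common time $n_0$. Let $\mathcal P$ be the set of patterns up to time $n_0$ that occur on regular solutions from $\mathcal B$ for infinitely many integer levels $M$. For large $M$, only patterns in $\mathcal P$ occur. A pattern of a regular solution from $\mathcal B$ at $a=2$ occurs for all large $M$.

*Every pattern in $\mathcal P$ is reflectionless.* Fix such a pattern and an integer $g>n_0$. For large $M$, solutions from $\mathcal B$ have negative pre-activations on $[n_0,g]$.

Extend their initial pre-activations to the whole graph by setting $u_j^0=-D$ and $u_j^{-1}=-D-1$ for $j\notin J$. This determines a state, because $\Gamma-a$ is invertible. Choose first $D$ and then $M$ large. By (5), the new nodes stay strictly inactive up to time $g$, and until then the pre-activations on $J$ evolve as in the $J$-system.

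The extended states lie in the interior of a fixed compact set of incoming states. Perturb them slightly so that their solutions are regular. Take $n_1\ge g$ as in Lemma C.1. Some pattern up to time $n_1$ recurs for infinitely many $M$, so its matrix solution satisfies $\operatorname{ord}d^g\ge g-h$.

The nodes outside $J$ are inactive up to time $g$. Hence the $J\times J$ block of $d^g$ is $q^gA+q^{-g}B$, where $A$ and $B$ belong to the fixed pattern of the $J$-system. Therefore

$$\operatorname{ord}B\ge2g+\min(-h,\operatorname{ord}A).$$

Since $g$ is arbitrary, $B=0$.

*The transmissions agree.* At a large level $M$, write free waves as $\operatorname{Re}(q^nz)$, with $q=e^{i\pi/M}$ and $z\in\mathbb C^J$. On $\mathcal B$, the outgoing amplitude is a continuous piecewise linear function of the incoming amplitude. Since $B=0$, it is complex linear on each piece. Two complex linear maps that agree on a real hyperplane are equal, so this function is a single linear map. Thus the transmissions of the regular patterns at $a=2$ agree at $e^{i\pi/M}$ for all large $M$. They therefore agree identically.

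*The action on lines.* Since $da/dq=0$ at $q=1$, both $d^n(1)$ and $\partial_qd^n(1)$ solve the linear recurrence at $a=2$. For $n\le1$ they equal $I$ and $nI$. So $A$ determines the action on lines, and for $A=-q^{-k}\Sigma$ this action is as stated. The conclusion extends to non-regular states by continuity. ∎

### C.3 The entries of $\Gamma$

Let $J$ be connected, and let $\rho_J$ be the largest eigenvalue of $\Gamma_J$. The arch from Step 1, formed with $\rho_J$, gives a regular escaping solution at $a=2$. All nodes of $J$ are active exactly at times $1,\dots,k$. By Lemma C.2 and (3),

$$0=d^{k+1}-qd^k=U_{k-1}(\Gamma_J)\,(q\Gamma_J-1-q^2).$$

Hence $U_{k-1}(\Gamma_J)=0$, and

$$\rho_J=2\cos(\pi/k)\quad\text{with } k\ge2. \tag{15}$$

The transmission of the arch is $-q^{-k}\Sigma$, where $\Sigma=U_{k-2}(\Gamma_J)$ and $\Sigma^2=I$.

Taking $J=\{i\}$ in (15) gives $\Gamma_{ii}=2\cos(\pi/p_i)$ for an integer $p_i\ge2$.

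Now let $J=\{i,j\}$ be an edge, with weight $b=\Gamma_{ij}$. If $p_i=p_j=2$, then $b=\rho_J$, and (15) gives the required form. It remains to show that $b=1=2\cos(\pi/3)$ when $p_i+p_j\ge5$.

*The matrix $\Sigma$ is a permutation.* At $a=2$, consider the Perron solution of the $J$-system with $w^0=w^k=0$ and $w^1=1$. Started at an earlier time, it is incoming and escapes. Formula (13) holds near it, with $\Gamma_J,k,\Sigma$ in place of $\Gamma,h,\omega$. By Lemma C.2, the corresponding map $\Delta$ is linear. But $\Delta(u)=\frac12(|u|-\Sigma|\Sigma u|)$ is even, so it vanishes. As in Step 3, $\Sigma$ is a permutation.

*Every incoming state escapes, with local transmission $-q^{-k}\Sigma$.* The set of states with this property is open, and it contains the arch. Suppose that a sequence of such states converges to an incoming state. Their outgoing lines are $-\Sigma f(\cdot-k)$, where $f$ is the respective incoming line. Since $\Sigma$ is a permutation commuting with $\Gamma_J$, these lines have negative, decreasing pre-activations from a common time onward, and so does their limit. By backward uniqueness in (2), the solutions follow these lines from that common time onward.

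Hence the limit state escapes, and by Lemma C.2 it has the same local transmission. The set is therefore also closed in the convex cone of incoming states, so it is the whole cone.

*Comparison of two billiard paths.* The cone $\mathcal C$ of the $J$-system is a planar wedge. Unfolding it shows that a generic incoming billiard path meets the two walls alternately, finitely many times, and leaves in a direction inside the wedge. Either wall can be met first. Lemma B.1 realizes both possibilities by regular solutions with separated blocks.

Put $y=q^{-1}$. A block of node $i$ leaves $d_j$ unchanged and multiplies the amplitude of $(\Gamma_{ii}-a)d_i+bd_j$ by $-y^{p_i}$. The two block transmissions are therefore

$$T_i=\begin{pmatrix}-y^{p_i}&\beta_i\\0&1\end{pmatrix},\qquad T_j=\begin{pmatrix}1&0\\ \beta_j&-y^{p_j}\end{pmatrix},\qquad \beta_i=\frac{by(1+y^{p_i})}{1-\Gamma_{ii}y+y^2},$$

with $\beta_j$ defined in the same way. These are Burau-type matrices, familiar from reflection representations of Hecke algebras.

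We have found two alternating products of $T_i$ and $T_j$, one starting with each matrix, that both equal $-y^k\Sigma$. If one of them has even length, square it. Otherwise, multiply the two. In either case, a positive power of $T_iT_j$ is scalar.

The ratio of the eigenvalues of $T_iT_j$ is thus a root of unity of bounded order. So the rational function $(\operatorname{tr}T_iT_j)^2/\det T_iT_j$ takes finitely many values, and it is constant:

$$(\beta_i\beta_j-y^{p_i}-y^{p_j})^2=\text{const}\cdot y^{p_i+p_j}.$$

Since $p_i+p_j\ge5$, the coefficient of $y^2$ inside the parentheses must vanish. We have $\beta_i\beta_j=b^2y^2+O(y^3)$ with $b>0$, and at most one of $p_i,p_j$ equals 2. Hence $b=1$.

Thus (H) implies that $\Gamma$ is of finite Coxeter type, which proves Proposition 3.5. ∎
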